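\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\core}{\operatorname{core}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{\bf A Sharp Envy Threshold for Efficient Truncation-Proof Matching
Under Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study incentives in matching markets with $m$ colleges and hereditary
constraints. In these markets one can always compute, with polynomially many
feasibility queries, a matching in which no student is envied by more than $k$
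others (ER-$k$) and every claim on an empty seat meets more than $k$ objections
(NW-$k$). We ask whether this can be done so that no student gains by truncating
her preference list. Such a mechanism exists for every $k$, but it cannot be
efficient. More precisely, keep NW-$k$ and relax fairness to ER-$K$. For
$K=(m-1)(k+1)$, a new student-proposing deferred acceptance algorithm is
truncation-proof and makes at most $n(m+1)$ queries for $n$ students. For every
fixed $\varepsilon>0$, large $m$ and $K\le(1-\varepsilon)m(k+1)$, every
truncation-proof mechanism that always meets both requirements needs
$2^{\Omega(m)}$ queries in the worst case, even if it is randomized. Unless
$\NP\subseteq\Ppoly$, the same threshold holds, for each fixed $k$, for
deterministic polynomial-time mechanisms when the constraint is given by a
circuit. Under the same assumption, the deterministic case $K=k=0$ is already
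intractable for overlapping regional caps.
\end{abstract}

\section{Introduction}

Many centralized matching markets restrict enrollment in ways that involve
several institutions at once. Japan caps the number of medical residents in each
region \citep{KaKo15}, Hungary has imposed common quotas on groups of degree
programs \citep{BFIM10}, and research internships draw on shared budgets
\citep{ABB24}. All of these restrictions are \emph{hereditary}: admitting fewer
students never causes a violation.

Under such constraints there may be no matching that is both fair and
non-wasteful. \citet{WSKY26} restore existence by weakening the two properties
together. A matching is ER-$k$ if each student receives justified envy from at
most $k$ others. It is NW-$k$ if every claim on an empty seat is opposed by more
than $k$ students of higher priority. They show that ER-$k$ and NW-$k$ can always
be met, and they compute such a matching in polynomial time by a
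college-proposing algorithm. Among the questions they leave open are whether a
student-proposing algorithm can do the same, and whether students can be
prevented from gaining by truncating their lists.

The second question concerns a very modest incentive guarantee.
\emph{Truncation-proofness} says that listing a further acceptable college at the
bottom never hurts. Without it, a clearinghouse cannot tell applicants that it is
safe to name a fallback option. It is also a natural target here, because full
strategyproofness is already impossible for $k=0$ \citep{CKM22,CKL24}.

In this paper, we address both questions. Truncation-proofness costs nothing in
terms of existence. Its cost is computational, and this cost can be traded for
envy at a rate that we determine up to lower-order terms. To state the trade-off,
we call a feasible matching a \emph{$(K,k)$-matching} if it is ER-$K$ and NW-$k$.
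There are $n$ students and $m$ colleges. Our contributions, collected in
Table~\ref{tab:results}, are the following.

First, for every $k$ and every hereditary constraint, a lexicographic rule
selects a $(k,k)$-matching and is truncation-proof (Theorem~\ref{thm:exist}).

Second, we design \emph{overbooked deferred acceptance}, a student-proposing
algorithm whose rejections are final. It is truncation-proof, makes at most
$n(m+1)$ feasibility queries, and returns a $(K,k)$-matching with $K=(m-1)(k+1)$
(Theorem~\ref{thm:oda}). For $M^\natural$-convex constraints, such as disjoint
regional caps, a variant attains $K=k$ in polynomial time
(Proposition~\ref{prop:convex}).

Third, as our main result, we prove that the bound $(m-1)(k+1)$ is asymptotically
optimal, including its leading constant. For fixed $\varepsilon>0$, large $m$ and
$K\le(1-\varepsilon)m(k+1)$, every truncation-proof mechanism that always returns
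a $(K,k)$-matching needs $2^{\Omega(m)}$ queries in the worst case
(Theorem~\ref{thm:query}). Thus an efficient algorithm needs envy $k$, and a
truncation-proof mechanism needs envy $k$, but an efficient truncation-proof
mechanism needs envy about $m(k+1)$. In particular, no student-proposing
algorithm with final rejections can efficiently find $(k,k)$-matchings under
general hereditary constraints (Corollary~\ref{cor:da}).

Finally, the obstacle remains when the constraint is given explicitly. Assume
$\NP\not\subseteq\Ppoly$ and consider deterministic mechanisms. For each fixed
$k$, the same threshold holds for constraints given by circuits
(Theorem~\ref{thm:circuit}). For $K=k=0$, there is no polynomial-time
truncation-proof mechanism even for unit capacities and overlapping regional caps
(Theorem~\ref{thm:regional}).

\begin{table}[tb]
\centering
\caption{Worst-case number of feasibility queries for computing a
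$(K,k)$-matching under hereditary constraints, for fixed $\varepsilon>0$ and
large $m$. The middle column is due to \citet{WSKY26}.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
envy bound & no incentive requirement & truncation-proof\\
\midrule
$k\le K\le(1-\varepsilon)m(k+1)$ & polynomial &
  between $2^{\Omega(m)}$ and $(n+1)^m$\\
$K\ge(m-1)(k+1)$ & polynomial & at most $n(m+1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Under hereditary constraints, \citet{KaKo17} show that fairness is compatible
with weak non-wastefulness. \citet{ABB24} strengthen this to cutoff stability,
which is the case $K=k=0$, and ask whether it can be attained by a strategyproof
algorithm. \citet{WSKY26} extend existence to $K=k$ and show that it can fail for
$K<k$. The notion ER-$k$ was also introduced independently by \citet{TKK25}.

Work on incentives has concentrated on strategyproofness. Generalized deferred
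acceptance is strategyproof and fair under $M^\natural$-convex constraints
\citep{KTY18}. The mechanisms of \citet{GKK17} and \citet{KLS23} are
strategyproof under all hereditary constraints but are not fair. \citet{CKM22}
show that strategyproofness, fairness and weak non-wastefulness are incompatible.
\citet{CKL24} show that strategyproofness and cutoff stability conflict even
under a single regional cap. These impossibility theorems allow arbitrary
misreports, and so they leave truncation open.

Truncation strategies are studied by \citet{RoRo99}. \citet{GKNR19} observe that
deferred acceptance with final rejections is immune to them even when
institutions have complex choice rules; our Lemma~\ref{lem:proposal} is their
argument. \citet{EhYe26} study welfare and incentives for a process in which
rejections can be reversed, under constraints that apply to each college
separately. \citet{KMRW15} run deferred acceptance with reduced capacities to
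absorb noise. We instead enlarge the feasible set, in order to create objectors.

Gaps between efficient algorithms and efficient truthful mechanisms are known in
mechanism design with money \citep{PSS08}. Two of our tools also come from
complexity theory. The use of list-decodable codes to turn a query lower bound
into a computational one is due to \citet{DoVo12}, and the tournament argument in
Lemma~\ref{lem:tournament} is that of \citet{Ko83}.

\section{Preamble}

\subsection{Model}

There is a set $S=\{s_1,\dots,s_n\}$ of students and a set $C$ of $m$ colleges.
Each college $c$ has a strict priority order $\succ_c$ over students. Each
student $s$ has a \emph{list} $P_s$ of acceptable colleges in strict order of
preference, and she prefers each of them to being unmatched. A \emph{profile} $P$
consists of one list per student. If a college finds a student unacceptable, we
delete that college from her list; this does not affect our positive results.

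A \emph{matching} $Y$ gives each student $s$ either a listed college $Y_s$ or
$Y_s=\emptyset$. We write $Y-s$ for $Y$ with $s$ unmatched, $\nu(Y)\in
\mathbb Z_+^m$ for the vector of numbers of assigned students, and $e_c$ for the
unit vector of $c$.

\begin{definition}[Hereditary Constraints]
A set $F\subseteq\mathbb Z_+^m$ is \emph{hereditary} if $\mathbf 0\in F$, and
$\mathbf 0\le\mu\le\nu$ with $\nu\in F$ implies $\mu\in F$. A matching $Y$ is
\emph{feasible} if $\nu(Y)\in F$.
\end{definition}

A \emph{regional cap} is an upper bound on the total load of a set of colleges.
Any collection of regional caps is hereditary.

\subsection{Fundamental Properties}

A student $s$ \emph{desires} $c$ in $Y$ if she lists $c$ and prefers it to $Y_s$.

\begin{definition}[ER-$K$ and NW-$k$ \citep{WSKY26}]
Let $Y$ be feasible.
\begin{enumerate}
\item Student $s$ \emph{envies} a student $s'$ assigned to $c$ if $s$ desires $c$
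and $s\succ_c s'$. The matching is \emph{ER-$K$} if no student is envied by more
than $K$ students.
\item Student $s$ \emph{claims} $c$ if she desires $c$ and $\nu(Y-s)+e_c\in F$.
Student $s'$ \emph{objects} to this claim if $s'\succ_c s$, and $s'$ desires $c$
but does not claim it. A claim is \emph{$k$-legitimate} if at most $k$ students
object. The matching is \emph{NW-$k$} if no claim is $k$-legitimate.
\end{enumerate}
\end{definition}

We use two elementary facts. The second is the improvement step behind the
existence theorem of \citet{WSKY26}.

\begin{lemma}\label{lem:weak}
If $Y$ is NW-$k$ and some student desires $c$, then $\nu(Y)+e_c\notin F$.
\end{lemma}
\begin{proof}
Otherwise, by heredity, everyone who desires $c$ claims it, and nobody objects.
\end{proof}

\begin{lemma}\label{lem:improve}
Let $Y$ be feasible and ER-$k$, and suppose that there is a $k$-legitimate claim
on $c$. Moving the highest-priority claimant of $c$ to $c$ gives a feasible
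ER-$k$ matching.
\end{lemma}
\begin{proof}
Let $s$ be that claimant. The move is feasible by the definition of a claim.
Every student above $s$ who desires $c$ is not a claimant, and so objects to all
claims on $c$. Hence there are at most $k$ such students, and only they envy $s$
after the move. No student acquires a new desire, so nobody else receives new
envy.
\end{proof}

\subsection{Truncation-Proofness}

A \emph{mechanism} maps the priorities, the constraint and a reported profile to
a matching. It is a \emph{$(K,k)$-mechanism} if its output is always a
$(K,k)$-matching for the reported profile. A \emph{truncation} of a list is an
initial segment of it.

\begin{definition}[Truncation-Proofness]
A deterministic mechanism is \emph{truncation-proof} if, at every profile, no
student obtains a college she strictly prefers by truncating her list. It is
\emph{group truncation-proof} if no nonempty set of students can truncate their
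lists so that all of them strictly gain. A randomized mechanism is
truncation-proof if, for each college $c$ on a student's list, no truncation
increases her probability of receiving $c$ or better.
\end{definition}

Except in Section~\ref{sec:explicit}, a mechanism accesses $F$ through
\emph{feasibility queries}, each of which asks whether one vector lies in $F$.
Queries are counted in the worst case, including over random choices.

\section{Compatibility between ER-$k$, NW-$k$ and Truncation-Proofness}

The \emph{lexicographic mechanism} starts from all feasible ER-$k$ matchings. It
keeps those that are best for $s_1$, then those among them that are best for
$s_2$, and so on. The empty matching is a candidate and preferences are strict,
so exactly one matching survives.

\begin{theorem}\label{thm:exist}
For every $k\ge0$, the lexicographic mechanism is a group truncation-proof
$(k,k)$-mechanism under hereditary constraints. It can be computed with
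$(n+1)^m$ feasibility queries.
\end{theorem}

\begin{proof}
Querying all of $\{0,\dots,n\}^m$ suffices. The output is NW-$k$, since otherwise
Lemma~\ref{lem:improve} gives a lexicographically better candidate.

Let $Y$ be the output at $P$. Suppose that a nonempty set $T$ of students
truncates, giving the profile $P'$ and output $Y'$, and that all members of $T$
strictly gain. They are all matched in $Y'$, so every student has the same
desires in $Y'$ under $P$ as under $P'$. Hence $Y'$ is a candidate at $P$. Let
$s_i$ be the first student whose assignments in $Y$ and $Y'$ differ. Since $Y$
was selected at $P$, she prefers $Y$. Consequently none of $s_1,\dots,s_i$
belongs to $T$.

Obtain $Z$ from $Y$ by unmatching each member of $T$ whose college was removed
from her list. By heredity, $Z$ is feasible. Under $P'$, such a member desires
exactly the colleges she retained, and she already desired all of them in $Y$. No
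other student has a new desire either. Thus $Z$ is a candidate at $P'$. It agrees
with $Y$ on $s_1,\dots,s_i$, so it is lexicographically better than $Y'$, a
contradiction.
\end{proof}

\section{Overbooked Student-proposing Deferred Acceptance}

\subsection{Proposal Algorithms}

We first specify what we mean by a student-proposing algorithm. In a
\emph{proposal algorithm}, each student proposes down her list, moving on only
when rejected. Rejections are final. A student ends at the college that holds her
last proposal, or unmatched if her whole list has rejected her. The algorithm is
deterministic, and it learns about a list only from the proposals made and from
the list running out after a rejection. Subject to this, it may use any rule to
decide who proposes and who is rejected.

\begin{lemma}\label{lem:proposal}
Every proposal algorithm is group truncation-proof.
\end{lemma}
\begin{proof}
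The runs with and without truncation coincide until a member of the group has
been rejected by every college that she retained. If this happens, she ends
unmatched in the truncated run and does not gain. If it never happens, the
outcomes are equal.
\end{proof}

\subsection{Algorithm Description}

The difficulty for a proposal algorithm is displacement. A student rejected by
$c$ may take over another student's seat at $c'$. That seat may be exactly what
prevents $c$ from expanding, in which case she now claims $c$. By contrast, a
rejected student who obtains a newly created seat, or no seat, has no claim and
can act as an objector. We therefore make each college hold $k+1$ more students
than it can be sure of seating. These extra students are never allowed to
displace anyone.

Put $w=k+1$. For $d\in\mathbb Z_+^m$, define $\core(d)_c=\max\{d_c-w,0\}$. The
procedure is given in Algorithm~\ref{alg:oda}.

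\begin{algorithm}[tb]
\caption{\textsc{Overbooked Deferred Acceptance}}
\label{alg:oda}
\KwIn{Lists, priorities, a feasibility oracle for $F$, and $w=k+1$}
\KwOut{An ER-$(m-1)(k+1)$ and NW-$k$ matching $Y$}
\tcp{Phase 1: overbooking. Throughout, $d_c=|H_c|$.}
$H_c\gets\emptyset$ for all $c$\;
\While{some student is not held and has an untried college}{
  The lowest-indexed such student proposes to her next college $c$ and joins
  $H_c$\;
  \If{$\core(d)\notin F$}{Remove and reject the lowest-priority student in
  $H_c$\;}
}
\tcp{Phase 2: confirmation}
$q\gets\core(d)$, and let $Y$ assign to each $c$ the top $q_c$ students of
$H_c$\;
\ForEach{college $c$ in index order, and each remaining $s\in H_c$ in priority
order}{
  Assign $s$ to $c$ if $\nu(Y)+e_c\in F$; otherwise reject $s$ and call her
  \emph{bumped}\;
}
\tcp{Phase 3: proposals without displacement}
\ForEach{bumped student $s$ in index order}{
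  \While{$s$ is unmatched and has an untried college}{
    $s$ proposes to her next college $c$\;
    Assign $s$ to $c$ if $\nu(Y)+e_c\in F$; otherwise reject $s$\;
  }
}
\Return{$Y$}\;
\end{algorithm}

\begin{theorem}\label{thm:oda}
Under hereditary constraints, for every $k\ge0$, Algorithm~\ref{alg:oda} returns
a feasible matching that is ER-$(m-1)(k+1)$ and NW-$k$. It is group
truncation-proof, runs in polynomial time, and makes at most $n(m+1)$ feasibility
queries.
\end{theorem}

\begin{proof}
The algorithm is a proposal algorithm, so Lemma~\ref{lem:proposal} applies. It
makes one query for each of at most $nm$ proposals and at most $n$ queries in
Phase~2. After every iteration of Phase~1 we have $\core(d)\in F$, and all later
assignments are tested, so $Y$ is feasible. A student desires $c$ in $Y$ exactly
when $c$ has rejected her.

\medskip\noindent\textbf{Rejections in Phase 1.}
From one iteration to the next, $d$ never decreases. Suppose that $c$ rejects a
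student in Phase~1, and let $d$ be the vector just before that proposal. Then
$\core(d)\in F$ and $\core(d+e_c)\notin F$. Hence $d_c\ge w$ and
$\core(d)+e_c\notin F$. By heredity, every later proposal to $c$ in this phase
also causes a rejection, so the lowest priority in $H_c$ never falls. Therefore,
at the end of Phase~1,
\begin{equation}\label{eq:full}
|H_c|=q_c+w,\qquad q+e_c\notin F,\qquad
\text{all of $H_c$ outrank all students rejected by $c$.}
\end{equation}

\medskip\noindent\textbf{NW-$k$.}
We first show that a bumped student $s$ has no claim. Suppose that $c$ rejected
her. Let $\mu=q$ if this happened in Phase~1, and otherwise let $\mu$ be the load
of the matching at the moment of rejection. In both cases $\mu+e_c\notin F$. The
seats counted by $\mu$ belong permanently to students other than $s$, so
$\mu\le\nu(Y-s)$. By heredity, $s$ does not claim $c$.

Now suppose that some student $s$ claims $c$. She was not bumped, so $c$ rejected
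her in Phase~1. By \eqref{eq:full}, college $c$ bumps exactly $w$ students in
Phase~2, and all of them outrank $s$. They desire $c$ and do not claim it. The
claim therefore meets at least $w=k+1$ objections.

\medskip\noindent\textbf{Envy.}
Consider a student $s$ rejected by $c$. If this happened in Phase~1, then by
\eqref{eq:full} everyone finally assigned to $c$ lies in $H_c$ and outranks $s$.
If it happened in Phase~2, then everyone assigned to $c$ before that moment
outranks $s$, and by heredity nobody is assigned to $c$ afterwards. So $s$ can
envy a student at $c$ only if $c$ rejected her in Phase~3. In that case she was
bumped by one of the other $m-1$ colleges, each of which bumps at most $w$
students.
\end{proof}

\subsection{Running Example}

\begin{example}
Let $k=0$, and let $c_1,c_2$ share a regional cap of one. Students $s_1,s_2$ list
only $c_1$, while $s_3,s_4$ list $c_2$ and then $c_1$. Both colleges rank
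$s_3\succ s_4\succ s_1\succ s_2$.

After the first three proposals, $d=(2,1)$ and $\core(d)=(1,0)$. Student $s_4$ is
rejected by $c_2$ and then displaces $s_2$ at $c_1$. Phase~2 confirms $s_4$ at
$c_1$ and bumps $s_1$ and $s_3$. In Phase~3, college $c_1$ rejects $s_3$.

In the outcome, $s_4$ claims $c_2$ and $s_3$ objects. Only $s_3$ envies $s_4$, so
the matching is ER-$1$ and NW-$0$. If $s_3$ had been allowed to displace $s_4$,
she would have had an unopposed claim on $c_2$.
\end{example}

\subsection{$M^\natural$-Convex Constraints}

Overbooking is unnecessary when $F$ is hereditary and $M^\natural$-convex. This
class includes capacities combined with disjoint or nested regional caps. Such a
set consists of the integer points of a polymatroid \citep{Mur03,KTY18}, and so
has the \emph{augmentation property}: if $\mu,\nu\in F$ and
$\sum_c\nu_c>\sum_c\mu_c$, then $\mu+e_c\in F$ for some $c$ with $\nu_c>\mu_c$.

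\begin{proposition}\label{prop:convex}
Under hereditary $M^\natural$-convex constraints, there is a polynomial-time
group truncation-proof $(k,k)$-mechanism for every $k\ge0$.
\end{proposition}

\begin{proof}
Run Phase~1 with $w=0$ and assign $H_c$ to $c$. Call this matching $Y^0$. By
\eqref{eq:full}, it is ER-$0$, and every desired college $c$ has
$\nu(Y^0)+e_c\notin F$. Then repeatedly apply Lemma~\ref{lem:improve} at the
lowest-indexed college with a $k$-legitimate claim. After at most $nm$
improvements we reach a $(k,k)$-matching $Y$.

Suppose that $Y$ matches more students than $Y^0$. By augmentation, some college
$c$ has a larger load in $Y$ and satisfies $\nu(Y^0)+e_c\in F$. A student who
moved into $c$ desired it in $Y^0$, a contradiction. Hence students unmatched in
$Y^0$ remain unmatched.

Now let a group truncate. If a member is rejected by her whole truncated list in
Phase~1, she ends unmatched. Otherwise $Y^0$ is unchanged, and so is the part of
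each list that its owner desires in $Y^0$. The improvements depend only on these
parts, so the outcome is unchanged.
\end{proof}

\section{Tightness of the Envy Bound}\label{sec:lower}

We now show that no efficient truncation-proof mechanism improves on the envy
bound of Algorithm~\ref{alg:oda} by any constant factor.

\begin{theorem}\label{thm:query}
For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $m_0$ with the following
property. Let $m\ge m_0$ and $0\le k\le K\le(1-\varepsilon)m(k+1)$. Every
truncation-proof $(K,k)$-mechanism for hereditary constraints, deterministic or
randomized, makes at least $e^{\gamma m}$ feasibility queries on some instance
with $m$ colleges and at most $6m(k+1)$ students.
\end{theorem}

The proof uses a contest between two groups of students. A group obtains its
first choice exactly when the matching stays within a certain hidden set of
colleges, its key, and the two groups cannot both succeed. The tail of each
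group's lists reveals the \emph{other} group's key. When one group truncates,
only its own key is visible, and an efficient mechanism has to let it win.
Truncation-proofness then requires both groups to win when neither truncates.

\subsection{Construction}

Fix a prime $b\ge4/\varepsilon$, and put
\[
t=\Big\lfloor\frac{m-2}{b(b+2)}\Big\rfloor,\quad w=k+1,\quad
\tau=(b-1)btw,\quad M=btw,\quad Q=4bw .
\]
As $m\to\infty$, the ratio $(b-2)bt/m$ tends to $1-4/(b+2)>1-\varepsilon$. Thus,
for $m$ large in terms of $\varepsilon$ alone,
\begin{equation}\label{eq:slack}
K<(b-2)btw=\tau-M .
\end{equation}

\paragraph{Colleges.}
A \emph{block} consists of $b$ colleges. Take disjoint sets $V_0,V_1,V_2$ made of
$bt$, $t$ and $t$ blocks, and let $V$ be their union. Each college in $V$ has
capacity $Q$. There are also two \emph{prizes} $z_1,z_2$ of capacity $\tau$. Any
remaining colleges have capacity zero and are listed by nobody.

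A \emph{key for side $i\in\{1,2\}$} is a set $A\subseteq V_0\cup V_i$ that omits
exactly one college from each block of $V_0\cup V_i$. Hence
\[
w\,|A\cap V_0|=\tau\qquad\text{and}\qquad Q\,|A\cap V_i|=4\tau .
\]

\paragraph{Constraint.}
Some keys are declared \emph{valid}; we specify them later. For a vector $\nu$,
let $V(\nu)=\{c\in V:\nu_c>0\}$. Then $\nu\in F$ if it respects the capacities
and
\[
\sum_{c\in V}\nu_c\le M\qquad\text{or}\qquad
V(\nu)\text{ is contained in a valid key.}
\]
This constraint is hereditary. Call $\nu$ \emph{large} if it respects the
capacities and $\sum_{c\in V}\nu_c>M$. A large vector satisfies
\begin{equation}\label{eq:large}
|V(\nu)|>M/Q=t/4 .
\end{equation}

\paragraph{Students.}
Each side has $\tau$ \emph{bidders} and $2\tau$ \emph{guards}, so
$n=6\tau\le6mw$. Colleges in $V$ rank all bidders above all guards. Prizes rank
all guards above all bidders. The priorities are otherwise fixed arbitrarily.

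A guard of side $i$ lists all of $V_i$, in a fixed order, followed by $z_i$. The
\emph{short list} of a bidder of side $i$ contains only $z_i$. Given a key $A$
for the other side, we assign these bidders \emph{homes} in $A\cap V_0$, with
exactly $w$ bidders per college. A bidder's \emph{long list for $A$} is
\[
z_i,\quad\text{her home},\quad\text{all colleges of }V\setminus A
\text{ in a fixed order}.
\]
Her short list is a truncation of her long list. In all profiles below, each
bidder reports a short or a long list.

\subsection{Winning Sides}

\begin{lemma}\label{lem:win}
For a $(K,k)$-matching $Y$ with load $\nu$ and a side $i$, the following are
equivalent:
\begin{enumerate}
\item[(a)] some bidder of side $i$ is assigned to $z_i$;
\item[(b)] $V(\nu)$ is contained in a valid key for side $i$;
\item[(c)] all bidders of side $i$ are assigned to $z_i$.
\end{enumerate}
When they hold, we say that side $i$ \emph{wins}. In that case $\nu$ is large and
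the other side does not win.
\end{lemma}

\begin{proof}
Assume (a). Every unmatched guard of side $i$ envies that bidder, so at most $K$
of these guards are unmatched. Fewer than $\tau$ of them are at $z_i$. By
\eqref{eq:slack}, more than $\tau-K>M$ are assigned in $V_i$. Hence $\nu$ is
large, and $V(\nu)$ lies in a valid key. Since $V(\nu)$ meets $V_i$, it lies in
no key for the other side. This gives (b), and it also gives the final assertion
once the equivalence is proved.

Assume (b), with key $A$. The colleges of $A\cap V_i$ have $4\tau$ seats. Only
the $2\tau$ guards of side $i$ and the $2\tau$ bidders can list them. If a guard
of side $i$ were not assigned in $V_i$, some $c\in A\cap V_i$ would therefore
have a spare seat. She would desire $c$ and $\nu+e_c$ would be feasible,
contradicting Lemma~\ref{lem:weak}. So no guard is at $z_i$. If a bidder of side
$i$ were not at $z_i$, that college would have a spare seat, again contradicting
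Lemma~\ref{lem:weak}. This proves (c), which clearly implies (a).
\end{proof}

For a key $A$ for side $i$, let $P^A$ be the profile in which the bidders of side
$i$ report short lists and the other bidders report long lists for $A$.

\begin{lemma}\label{lem:force}
If $A$ is valid, then some side wins in every $(K,k)$-matching at $P^A$.
\end{lemma}

\begin{proof}
By symmetry, let $A$ be a key for side 1. Suppose that neither side wins in a
$(K,k)$-matching with load $\nu$. By Lemma~\ref{lem:win}, no valid key contains
$V(\nu)$. Hence at most $M$ students are assigned in $V$, and some college
$c\in V\setminus A$ is occupied.

No bidder of side 2 is at $z_2$, so at least $\tau-M>K$ of them are unmatched.
They all desire $c$ and outrank every guard there. By ER-$K$, no guard is at $c$.
The bidders of side 1 do not list $c$, so some bidder $s$ of side 2 is at $c$.

Student $s$ prefers her home to $c$. Only $w\le Q$ students list that home,
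including $s$. Moving her there respects its capacity and leaves the total load
on $V$ unchanged, so she claims it. At most $w-1=k$ students can object,
contradicting NW-$k$.
\end{proof}

\begin{lemma}\label{lem:contest}
Let $A$ and $B$ be valid keys for sides 1 and 2. Every truncation-proof
$(K,k)$-mechanism satisfies
\[
\Pr[\text{side 2 wins at }P^A]+\Pr[\text{side 1 wins at }P^B]\ge1 .
\]
\end{lemma}

\begin{proof}
Let $P^*$ be the profile in which the bidders of side 1 report long lists for $B$
and those of side 2 report long lists for $A$. Pass from $P^A$ to $P^*$ by
lengthening the lists of the bidders of side 1 one at a time. By
truncation-proofness, the bidder whose list is lengthened receives her first
choice $z_1$ with no smaller probability than before. By Lemma~\ref{lem:win}, at
both profiles this is the probability that side 1 wins. With
Lemma~\ref{lem:force}, we obtain
\[
\Pr[\text{side 1 wins at }P^*]\ge\Pr[\text{side 1 wins at }P^A]
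=1-\Pr[\text{side 2 wins at }P^A].
\]
In the same way,
$\Pr[\text{side 2 wins at }P^*]\ge1-\Pr[\text{side 1 wins at }P^B]$.
The two probabilities at $P^*$ sum to at most one, which gives the inequality.
\end{proof}

\subsection{The Query Bound}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Suppose that the mechanism makes at most $T$ queries on every instance of the
above size. Choose keys $A$ and $B$ for sides 1 and 2 independently and uniformly,
and let them be the only valid keys. Say that a vector $\nu$ \emph{exposes} $B$
if it is large and $V(\nu)\subseteq B$.

Fix a large vector $\nu$. If $V(\nu)$ meets $V_1$, it cannot expose $B$.
Otherwise, let $n_j$ be the number of its occupied colleges in block $j$ of
$V_0\cup V_2$. By \eqref{eq:large},
\[
\Pr_B[\nu\text{ exposes }B]=\prod_j\Big(1-\frac{n_j}{b}\Big)
\le e^{-|V(\nu)|/b}\le e^{-t/(4b)} .
\]

Fix $A$ and the mechanism's random choices. Consider its run at $P^A$ under the
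constraint in which only $A$ is valid. Its queries and its output load are at
most $T+1$ vectors, none of which depends on $B$. Declaring $B$ valid changes the
feasibility only of vectors that expose $B$. If none of these $T+1$ vectors
exposes $B$, the actual run is therefore identical and its output does not expose
$B$. By Lemma~\ref{lem:win}, side 2 then does not win.

Averaged over $A$, $B$ and the random choices, side 2 thus wins at $P^A$ with
probability at most $(T+1)e^{-t/(4b)}$. The same bound holds for side 1 at $P^B$.
Averaging Lemma~\ref{lem:contest} gives
\[
T+1\ge\tfrac12\,e^{t/(4b)} .
\]
The theorem follows with $\gamma=1/(5b^2(b+2))$ and $m_0$ sufficiently large.
\end{proof}

Combining Theorem~\ref{thm:query} with Lemma~\ref{lem:proposal} answers the
question about student-proposing deferred acceptance, provided that rejections
are required to be final.

\begin{corollary}\label{cor:da}
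For every $k\ge0$, any proposal algorithm that always returns an ER-$k$ and
NW-$k$ matching under hereditary constraints needs $2^{\Omega(m)}$ feasibility
queries on markets with $m$ colleges and at most $6m(k+1)$ students.
\end{corollary}

\section{Explicitly Given Constraints}\label{sec:explicit}

In this section, the description of $F$ is part of the input and mechanisms are
deterministic. We let each side of the contest encode a 3-CNF formula, viewed as
a set of clauses with three distinct literals each. A mechanism that is shown a
solution of one formula must then, in at least one of the two directions, solve
the other. The following lemma shows that this is unlikely to be possible in
polynomial time.

\begin{lemma}\label{lem:tournament}
Suppose that a polynomial-time algorithm $R$ has the following property for all
large $r$. Whenever $x$ and $y$ satisfy 3-CNF formulas $\Phi$ and $\Psi$ in $r$
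variables, $R(\Phi,x,\Psi)$ satisfies $\Psi$ or $R(\Psi,y,\Phi)$ satisfies
$\Phi$. Then $\NP\subseteq\Ppoly$.
\end{lemma}

\begin{proof}
There are at most $2^{8r^3}$ formulas. Fix a solution $x_\Phi$ of each
satisfiable formula $\Phi$, and say that $\Phi$ \emph{solves} $\Psi$ if
$R(\Phi,x_\Phi,\Psi)$ satisfies $\Psi$. Every satisfiable formula solves itself,
and of any two, one solves the other. Hence every nonempty set of satisfiable
formulas has a member that solves at least half of the set. Repeating this, we
find at most $8r^3+1$ formulas that together solve all satisfiable ones. With
these formulas and their solutions as advice, we decide satisfiability by running
$R$ on each and checking the results.
\end{proof}

In both proofs below, we build a market from an ordered pair $(\Phi_1,\Phi_2)$
and associate a profile with each solution of either formula. The algorithm
$R(\Phi,x,\Psi)$ runs the mechanism on the markets for $(\Phi,\Psi)$ and for
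$(\Psi,\Phi)$, each time at the profile associated with $x$. To apply the lemma,
it therefore suffices to prove the following statement.
\begin{itemize}
\item[($*$)] Let $x$ satisfy $\Phi_1$ and let $y$ satisfy $\Phi_2$. Then a
solution of $\Phi_2$ can be read from the output at the profile for $x$, or a
solution of $\Phi_1$ can be read from the output at the profile for $y$, in
polynomial time.
\end{itemize}

\subsection{Constraints Given by Circuits}

\begin{theorem}\label{thm:circuit}
Fix $k\ge0$ and $\varepsilon\in(0,1)$, and let hereditary constraints be given by
Boolean circuits. Unless $\NP\subseteq\Ppoly$, no deterministic polynomial-time
truncation-proof mechanism returns a
$(\lfloor(1-\varepsilon)m(k+1)\rfloor,k)$-matching on all instances with
sufficiently many colleges.
\end{theorem}

\begin{proof}
We use the following result of \citet{GuSu00}. For every prime $b$ and every
$\eta>0$, there is a polynomial-time injective encoding
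$E:\{0,1\}^r\to\mathbb Z_b^{\,t}$, with $t$ polynomial in $r$, and a
polynomial-time decoder with this property: given any word in
$\mathbb Z_b^{\,t}$, it lists all $x$ such that $E(x)$ agrees with the word in at
least $(1/b+\eta)t$ positions.

Take $b$ as in Section~\ref{sec:lower} and $\eta=1/(4b^2(b^2-1))$. Use the
construction of that section with $m=b(b+2)t+2$. Since $E$ is injective, $t$
grows with $r$, so \eqref{eq:slack} holds for large $r$. Label the colleges in
each block by $\mathbb Z_b$. To each position $j\in\{1,\dots,t\}$, attach $b$
blocks of $V_0$, one block of $V_1$ and one block of $V_2$, using every block
once. Let $A_i(x)$ be the key for side $i$ that omits label $E(x)_j$ from its
blocks at position $j$. Declare $A_i(x)$ valid when $x$ satisfies $\Phi_i$.

We show that, given a large vector $\nu$, we can list all $x$ with
$V(\nu)\subseteq A_i(x)$ in polynomial time. We may assume
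$V(\nu)\subseteq V_0\cup V_i$. Let $J$ be the set of positions at which some
college is occupied. Each position has $b(b+1)$ colleges in $V_0\cup V_i$, so
\eqref{eq:large} gives $|J|>t/(4b(b+1))$. For each $j\in J$, choose the label
$\lambda_j$ of an occupied college. If $V(\nu)\subseteq A_i(x)$, then
$E(x)_j\ne\lambda_j$ for all $j\in J$. For $\alpha\in\mathbb Z_b\setminus\{0\}$
and $\beta\in\mathbb Z_b$, form the word that equals $\lambda_j+\alpha$ on $J$
and $\beta$ elsewhere. By averaging, one of these words agrees with $E(x)$ in at
least
\[
\frac{|J|}{b-1}+\frac{t-|J|}{b}=\frac tb+\frac{|J|}{b(b-1)}
\ge\Big(\frac1b+\eta\Big)t
\]
positions. We decode all $b(b-1)$ words and check each candidate directly.

Consequently membership in $F$ is decidable in polynomial time, and a circuit for
it can be built from $(\Phi_1,\Phi_2)$. Moreover, whenever side $i$ wins, the
output load is large and lies within a valid key for side $i$, so decoding yields
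a solution of $\Phi_i$. Associate $P^{A_1(x)}$ with $x$ and $P^{A_2(y)}$ with
$y$. Lemma~\ref{lem:contest} now gives ($*$).
\end{proof}

\subsection{Overlapping Regional Caps}

By Proposition~\ref{prop:convex}, disjoint regional caps are tractable. Our last
result shows that overlapping caps are not, already for cutoff stability.

\begin{theorem}\label{thm:regional}
Unless $\NP\subseteq\Ppoly$, there is no deterministic polynomial-time
truncation-proof $(0,0)$-mechanism for markets with unit capacities and an
explicit list of possibly overlapping regional caps.
\end{theorem}

\begin{proof}
Treat the variables of $\Phi_1$ and $\Phi_2$ as disjoint. Side $i$ has a prize
$z_i$ and a single bidder $s_i$. For each literal $\ell$ of side $i$, it also has
colleges $a_\ell,g_\ell,p_\ell$ and students $u_\ell,v_\ell$. The regional caps
are
\[
\begin{array}{ll}
2\text{ on }\{a_\ell,g_\ell,p_\ell\}\text{ and }1\text{ on }
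\{a_\ell,a_{\neg\ell}\} & \text{for each literal }\ell,\\
3\text{ on }\{z_i,p_\ell,p_{\ell'},p_{\ell''}\} &
\text{for each clause }\ell\vee\ell'\vee\ell''\text{ of }\Phi_i,\\
1\text{ on }\{z_1,z_2\}. &
\end{array}
\]
For a literal $\ell$ of side $i$, the lists and the relevant priorities are
\begin{align*}
u_\ell&:\ a_\ell\succ g_\ell\succ p_\ell\succ z_i, &
a_\ell&:\ v_\ell\succ s_{3-i}\succ u_\ell,\\
v_\ell&:\ g_\ell\succ p_\ell\succ a_\ell\succ z_i, &
g_\ell,\ p_\ell&:\ u_\ell\succ v_\ell .
\end{align*}
The prize $z_i$ ranks $s_i$ last. For a solution $x$ of $\Phi_1$, let $P^x$ be
the profile in which $s_1$ lists only $z_1$, while $s_2$ lists $z_2$ followed by
the colleges $a_\ell$ for the literals $\ell$ of side 1 that are false under $x$.
Define $P^y$ symmetrically for a solution $y$ of $\Phi_2$. Consider any
$(0,0)$-matching at $P^x$.

\medskip\noindent\textbf{Step 1: every $g_\ell$ is occupied.}
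Suppose that $g_\ell$ is empty. Since $v_\ell$ desires it, Lemma~\ref{lem:weak}
implies that $a_\ell$ and $p_\ell$ are both occupied. If $u_\ell$ is at $p_\ell$,
she claims $g_\ell$ without objection. If $v_\ell$ is at $p_\ell$, then ER-$0$
forces $u_\ell$ to be at $a_\ell$, and $v_\ell$ claims $g_\ell$ without
objection. Both cases contradict NW-$0$. It follows from ER-$0$ that $u_\ell$ is
always at $a_\ell$ or $g_\ell$.

\medskip\noindent\textbf{Step 2: every $v_\ell$ is at $a_\ell$, $g_\ell$ or
$p_\ell$.}
If a bidder were at $a_\ell$, then $u_\ell$ would be at $g_\ell$, the cap would
keep $p_\ell$ empty, and $v_\ell$ would envy the bidder. So only $u_\ell$ and
$v_\ell$ occupy these three colleges. If $v_\ell$ were at the prize $z_i$ of her
side, she could move to $p_\ell$, because leaving $z_i$ satisfies all clause caps
of that side. Nobody else desires $p_\ell$, so this contradicts NW-$0$. Hence
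each $z_i$ is empty or held by $s_i$. Finally, suppose that $v_\ell$ is
unmatched. If $z_i$ is empty, she can be added to $p_\ell$, and otherwise she
envies $s_i$. Neither is possible. Together with Step~1, this shows that exactly
one of $a_\ell$ and $p_\ell$ is occupied.

\medskip\noindent\textbf{Step 3: some bidder holds her prize.}
Suppose that both prizes are empty, so that $s_2$ is unmatched. No $v_\ell$ is at
$a_\ell$, since she would claim $p_\ell$ without objection. If a literal $\ell$
of side 1 is false under $x$, then $u_\ell$ is not at $a_\ell$ either, since
$s_2$ would envy her. Thus $a_\ell$ is empty for every false literal.

Now let $\ell$ be true under $x$. If $a_\ell$ were empty, then $u_\ell$ would be
at $g_\ell$ and $v_\ell$ at $p_\ell$. Only $u_\ell$ would desire $a_\ell$, and
she could move there because $a_{\neg\ell}$ is empty. This contradicts NW-$0$, so
$a_\ell$ is occupied and $p_\ell$ is empty. Every clause of $\Phi_1$ has a true
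literal, so $s_1$ can be added to $z_1$, contradicting Lemma~\ref{lem:weak}.

\medskip\noindent\textbf{Step 4: reading a solution.}
If $s_2$ holds $z_2$, then each clause of $\Phi_2$ has a literal $\ell$ with
$p_\ell$ empty, and hence with $a_\ell$ occupied. The caps on
$\{a_\ell,a_{\neg\ell}\}$ make these literals consistent, so they give a solution
of $\Phi_2$.

\medskip
The same arguments apply at $P^y$. If ($*$) failed, then $s_1$ would receive
$z_1$ at $P^x$ and $s_2$ would receive $z_2$ at $P^y$. Consider the profile in
which $s_1$ reports her list from $P^y$ and $s_2$ reports her list from $P^x$. By
truncating, either bidder can obtain her first choice. Truncation-proofness
therefore gives both bidders their prizes, which violates the cap on
$\{z_1,z_2\}$. This proves ($*$).
\end{proof}

\section{Conclusion}

We have shown that ER-$k$ and NW-$k$ are compatible with truncation-proofness
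under all hereditary constraints, but that attaining the three together requires
exponentially many feasibility queries in the worst case. With NW-$k$ fixed, the
envy bound at which efficient truncation-proof mechanisms become possible is
asymptotically $m(k+1)$, and overbooked deferred acceptance attains it.

Several questions remain. First, our bounds leave a window of width $o(m)(k+1)$
below $(m-1)(k+1)$, in which we do not know the query complexity. Second, for
overlapping regional caps we prove hardness only at $K=k=0$; the threshold for
this class could be much smaller than the general one. Finally, it would be
useful to know which classes beyond $M^\natural$-convex constraints admit
polynomial-time truncation-proof mechanisms with $K=k$.

\end{document}
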